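# On Testing the Safety of Feature Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature transformation is *safe* if it does not increase the Bayes error. Rimanic, Renggli, Li and Zhang introduced this notion to explain the performance of k-Nearest Neighbors (kNN) over pre-trained features, and gave sufficient conditions for it. We ask how many labeled samples are needed to check safety itself.

Suppose that a transformation merges $N$ points into $M$ groups. Estimating the increase in the Bayes error to within $\delta$ takes $\Theta(N/(\delta^2\log N))$ samples. We prove that, whenever $N/M\ge\log^6N$, distinguishing a safe transformation from a $\delta$-unsafe one takes
$$\Theta\Big(\frac{N}{\delta\log N}+\frac{N}{\delta^2\log^3N}\Big)$$
samples. In this regime we also determine the cost of tolerating a small increase. When $N/M$ is bounded, testing is as hard as estimation. The same methods give the optimal sample complexity of testing whether a given classifier attains the Bayes error.

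## 1 Introduction

A kNN classifier is usually run on top of a feature transformation $f$. Rimanic et al. [1] split its excess error into a part that more training data can reduce and a part that it cannot. The second part is the increase $\Delta^*_{f,X}$ in the Bayes error caused by $f$. They call $f$ *$\delta$-safe* if $\Delta^*_{f,X}\le\delta$, *safe* if $\Delta^*_{f,X}=0$, and *$\delta$-unsafe* if $\Delta^*_{f,X}\ge\delta$.

Their sufficient conditions for safety are injectivity, a small loss of mutual information, and accurate recovery of the posterior. None of these is necessary, and the last two involve the unknown distribution. This leaves a basic question open: *given a transformation and labeled data, how many samples does it take to find out whether the transformation is safe?*

**Challenges.** One could test whether $f$ loses any mutual information. This checks the wrong hypothesis, since merging two points with posteriors $0.6$ and $0.9$ loses information but is safe. One could also estimate both Bayes errors and subtract. This is valid, but turns out to be wasteful.

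Safety is a sign constraint: all points merged by $f$ must favor the same label. A test can exploit this through polynomials that are very accurate on the permitted side and very large on the other. However, the permitted side is unknown and varies between groups. The masses of the points are also unknown, and most points may never be observed.

**Summary of Results and Contributions.** We work on a finite feature space, as does the information-theoretic analysis of safety in [1], and make no assumption on the distribution. For distinguishing $\delta_0$-safe from $\delta$-unsafe, we show that the saving over estimation is governed by
$$\Gamma=\min\Big\{\frac1\delta,\ \log^2N,\ \log^2\frac{\delta}{\delta_0}\Big\},\tag{1.1}$$
where the last term is omitted if $\delta_0=0$. Up to constants, the saving lies between $\min\{\Gamma,(N/M)^{1/3}\}$ and $\min\{\Gamma,N/M\}$ for every transformation. It is therefore exactly of order $\Gamma$ once $N/M\ge\Gamma^3$. For testing the excess error of a given classifier, it is always of order $\Gamma$.

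## 2 Related Work

Györfi, Linder and Walk [2] study transformations that preserve the Bayes risk for every loss. This property is conditional independence of $X$ and $Y$ given $f(X)$, and its testability on continuous spaces is examined in [2, 3]. Canonne et al. [4] give sublinear conditional independence tests on finite spaces. Safety is a weaker property. Within one group it resembles the absence of qualitative interaction tested by Gail and Simon [5].

The Bayes error is determined by an $L_1$ distance. The estimators of Valiant and Valiant [6] and of Jiao, Han and Weissman [7] give the rate $N/(\delta^2\log N)$, which is the best previous upper bound we know for our problem. The closest testing result is due to Aliakbarpour et al. [8]. They show that testing monotonicity of a distribution over a matching takes $\Theta(N/\log N)$ samples at constant distance. Theorem 4.2 determines the dependence on the distance and the tolerance as well. Ferreira Pinto Jr. and Harms [9] use Chebyshev polynomials to test support size faster than histogram learning allows. Canonne et al. [10] study the cost of tolerance in identity and closeness testing.

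In Gaussian models, testing positivity is known to be as hard as estimation up to logarithmic factors [11, 12]. Those lower bounds match moments at the edge of an interval, an idea that also underlies ours. Unbiased estimation of approximating polynomials, and the dual construction of priors, come from [13, 14]. Complex analysis was used for related lower bounds in [15]. The new ingredients here are the normalization in Lemma 4.3, the combination of one-sided approximations in Lemma 4.4, and the priors in Lemma 4.6.

## 3 Preliminaries

Let $\mathcal X$ be finite and let $p$ be an unknown distribution on $\mathcal X\times\{0,1\}$. Let $f:\mathcal X\to\tilde{\mathcal X}$ be known and not injective. A *fiber* is a set $f^{-1}(\{\tilde x\})$ with at least two elements. We write $M$ for the number of fibers, $N$ for their total size, and $\kappa=N/M$ for the *compression ratio*. The Bayes error is $R_X^*=\sum_x\min\{p(x,0),p(x,1)\}$, and $\Delta^*=\Delta^*_{f,X}=R^*_{f(X)}-R^*_X$.

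**Definition 3.1.** Let $n^*(f,\delta_0,\delta)$ be the least number of i.i.d. samples for which some test, possibly randomized, does the following for every $p$. It accepts with probability at least $2/3$ if $f$ is $\delta_0$-safe, and rejects with probability at least $2/3$ if $f$ is $\delta$-unsafe.

In a sample of size $\mathrm{Poi}(n)$, the counts $A_x$ and $B_x$ of $(x,1)$ and $(x,0)$ are independent Poisson variables with means $a_x=np(x,1)$ and $b_x=np(x,0)$. Put $d_x=a_x-b_x$ and $\lambda_x=a_x+b_x$. Replacing the subscript $x$ by a fiber $F$ in any of these quantities denotes the sum over $F$. Then
$$n\Delta^*=\sum_F\Delta_F,\qquad \Delta_F:=\frac12\Big(\sum_{x\in F}|d_x|-|d_F|\Big).\tag{3.1}$$
With $u^\pm=\max\{\pm u,0\}$, we have $\Delta_F=\sum_{x\in F}d_x^-$ whenever $d_F\ge0$.

Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. We write $\operatorname{sinc}v=\sin v/v$, and $\|S\|$ for the supremum of $|S|$ on $[-1,1]$.

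## 4 Sample Complexity of Testing Safety

This section states the results and their ingredients. Appendix A contains the proofs.

**Overview of Results.** Throughout, $\delta>0$ is at most a small absolute constant, $0\le\delta_0\le\delta/2$, and $\Gamma$ is given by (1.1).

**Theorem 4.1.** *For every non-injective transformation $f$,*
$$\frac{c}{\min\{\Gamma,\kappa\}}\cdot\frac{N}{\delta^2\log N}\ \le\ n^*(f,\delta_0,\delta)\ \le\ \frac{C}{\min\{\Gamma,\kappa^{1/3}\}}\cdot\frac{N}{\delta^2\log N}.$$

The second theorem applies, for example, to a kNN classifier over $f$ trained on separate data.

**Theorem 4.2.** *Fix any binary classifier on a set of $N\ge2$ points. Distinguishing whether its error exceeds $R_X^*$ by at most $\delta_0$ or by at least $\delta$ has sample complexity $\Theta\big(N/(\Gamma\delta^2\log N)\big)$.*

**Implications.** If $\kappa\ge\min\{\delta^{-3},\log^6N\}$, then
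$$n^*(f,0,\delta)=\Theta\Big(\frac N{\delta\log N}+\frac N{\delta^2\log^3N}\Big),\tag{4.1}$$
whatever the sizes of the individual fibers. The dependence on $1/\delta$ is thus linear down to $\delta=1/\log^2N$. If instead $f$ only merges pairs, the complexity is $\Theta(N/(\delta^2\log N))$. So a transformation that discards less can be harder to check.

More generally, along any sequence of problems,
$$n^*=o\Big(\frac N{\delta^2\log N}\Big)\quad\text{if and only if}\quad \delta\to0,\quad \delta_0/\delta\to0,\quad \kappa\to\infty .$$

Safety is also polynomially harder to test than the information criterion of [1]. Suppose the fibers have equal size and cover $\mathcal X$. Zero information loss can then be tested at constant total variation distance with $O(N^{6/7})$ samples [4], while safety requires order $N/\log N$.

Finally, the constant classifier $1$ is Bayes optimal exactly when $p(x,0)\le p(x,1)$ for all $x$. Its excess error is twice the total variation distance from $p$ to this property. Hence the right side of (4.1) is the optimal rate for the matching problem of [8].

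### 4.1 A Test for Safety

We first deal with the unknown masses. For means $a,b\ge0$, write $d=a-b$ and $\lambda=a+b$. Given $\ell>0$, define
$$\varphi_\ell(\lambda)=\frac{1-\operatorname{sinc}\sqrt{\lambda/\ell}}{4\lambda},\qquad u=d\,\varphi_\ell(\lambda).$$
The function $\varphi_\ell$ is entire, and for $a,b\ge0$,
$$\frac c{\lambda+\ell}\le\varphi_\ell(\lambda)\le\frac C{\lambda+\ell},\qquad |u|\le\frac12.\tag{4.2}$$
For a polynomial with $P(0)=0$, set $P^{[\ell]}(a,b)=P(u)/\varphi_\ell(\lambda)$. If $P(u)$ is within $\varepsilon$ of $|u|$, then $P^{[\ell]}$ is within $C\varepsilon(\lambda+\ell)$ of $|d|$.

**Lemma 4.3.** *Let $P$ be a real polynomial of degree at most $q$, where $q\ge1$. From independent $A\sim\mathrm{Poi}(a)$ and $B\sim\mathrm{Poi}(b)$, the following have estimators that are unbiased for all $a,b\ge0$:*

1. *$P(u)$, with variance at most $C\|P'\|^2e^{Cq^2/\ell}/(\lambda+\ell)$;*
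2. *$P^{[\ell]}(a,b)$, if $P(0)=0$, with variance at most $C\|P'\|^2e^{Cq^2/\ell}(\lambda+\ell)$.*

We will take $\ell=n/N$, and we can afford a small power of $N$ in the variance. Degree $q$ therefore costs about $q^2N/\log N$ samples. Uniform approximation of $|u|$ needs degree of order $1/\varepsilon$. The next lemma saves a factor $r$ by allowing the approximation to overshoot.

**Lemma 4.4.** *Let $0<\varepsilon\le1/2$, let $r\ge1$ be odd with $\varepsilon r^2\le1$, and put $R=Ce^{7r}$. There are polynomials with the following properties on $[-1,1]$.*

*(a) $H$ has degree at most $C/\varepsilon$, with $H(0)=0$, $\|H'\|\le1$ and $|u|-\varepsilon\le H(u)\le|u|$.*

*(b) For $\sigma\in\{+,-,0\}$, the polynomial $P_\sigma$ has degree at most $C/(\varepsilon r)$, with $P_\sigma(0)=0$, $\|P_\sigma'\|\le R$ and $-\varepsilon\le P_\sigma(u)-|u|\le R\varepsilon$. Moreover,*
$$P_+(u)\le|u|+Ru^-,\qquad P_-(u)\le|u|+Ru^+,\qquad P_0(u)\le|u|+Cr|u|.$$

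*(c) The weights $w_+,w_-,w_0$ are nonnegative, sum to one, and satisfy $w_-(u)=w_+(-u)$. Their degrees and the norms $\|w_\sigma'\|$ are at most $Cr^2/\varepsilon$. For $u\ge0$,*
$$u\big(Rw_-(u)+rw_0(u)\big)\le C\varepsilon.$$

The test uses $P_+$ on fibers that favor label 1, $P_-$ on fibers that favor label 0, and $P_0$ on nearly balanced fibers. The weights make this choice.

Draw two independent samples of size $\mathrm{Poi}(n)$, and put $\ell=n/N$ and $\ell_F=\ell(|F|+\kappa)$. From the first sample, let $S_{F,\sigma}$ estimate $\sum_{x\in F}P_\sigma^{[\ell]}(a_x,b_x)$ term by term. From the second, let $\hat H_F$ estimate $H^{[\ell_F]}(a_F,b_F)$, and let $\hat w_{F,\pm}$ estimate $w_\pm(u_F)$, where $u_F=d_F\varphi_{\ell_F}(\lambda_F)$. All estimators are those of Lemma 4.3. Define $T=\sum_FT_F$, where
$$T_F=S_{F,0}+\hat w_{F,+}(S_{F,+}-S_{F,0})+\hat w_{F,-}(S_{F,-}-S_{F,0})-\hat H_F.\tag{4.3}$$
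The test rejects when $T>\frac32n\delta$.

**Proposition 4.5.** *With $\Gamma'=\min\{\Gamma,\kappa^{1/3}\}$, one has $n^*(f,\delta_0,\delta)\le CN/(\Gamma'\delta^2\log N)$.*

### 4.2 Indistinguishable Safe and Unsafe Distributions

Both lower bounds use the following pair of priors.

**Lemma 4.6.** *Let $m\ge2$ be even and put $z(t)=t(t+2m)$. Let $t_*=-m+\sqrt{m^2-1}$, so that $z(t_*)=-1$. There are discrete probability measures $\nu_0,\nu_1$ on $\mathbb R$ with the following properties.*

*(a) $z>0$ holds $\nu_0$-almost surely, $z\ge-1$ holds $\nu_1$-almost surely, and $\nu_1(\{t_*\})\ge c$.*

*(b) For $i=0,1$, one has $\int|z|\,d\nu_i\le C$ and $\int_{t<-m}(1+|z|)\,d\nu_i\le Ce^{-m/2}$.*

*(c) Let $\omega^2\ge64m$. Given $t\sim\nu_i$, observe one or two independent Poisson counts with means $(t+\alpha_j)^2/\omega^2$, for fixed real $\alpha_j$. The laws of the observation under $i=0$ and $i=1$ are within total variation distance $Ce^{-\omega^2/32}$.*

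*(d) For $m=2$, every unit interval contains at most $C$ atoms of $\nu_0$.*

**Proposition 4.7.** *For every non-injective $f$,*
$$n^*(f,\delta_0,\delta)\ge\frac{cN}{\Gamma\delta^2\log N}\qquad\text{and}\qquad n^*(f,\delta_0,\delta)\ge\frac{cM}{\delta^2\log N}.$$

The first bound holds even when the majority label of every fiber is known. The second reflects the cost of not knowing these labels.

**Deduction of the main results.** Propositions 4.5 and 4.7 give Theorem 4.1, since $M=N/\kappa$. For Theorem 4.2, the classifier specifies the permitted sign at every point. The weights, and with them the dependence on $\kappa$, then disappear (Appendix A.3).

**Discussion.** The test saves a factor $r^2$, and each term of $\Gamma'$ corresponds to one restriction on $r$. The approximation needs $r^2\lesssim1/\delta$. The variance needs $R$ to be a small power of $N$. The tolerance needs $R\delta_0\ll\delta$. Estimating the weights needs $r^6\lesssim\kappa$. Proposition 4.7 shows that the first three restrictions are inherent.

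## 5 Final Remarks

Theorem 4.1 does not determine the exact order when $1\ll\kappa\ll\Gamma^3$. It shows that the full saving requires $\kappa\gtrsim\Gamma$ and is attained for $\kappa\ge\Gamma^3$. We leave the transition between these thresholds open. We have not optimized constants or evaluated the test experimentally.

**Conclusion.** For transformations that compress by at least a polylogarithmic factor, we have determined the sample complexity of testing safety. Testing can be cheaper than estimating the Bayes errors by a factor of order $\log^2N$, and never by more. It always needs at least of order $N/\log N$ samples, so safety guarantees on very large raw feature spaces must rest on assumptions about the distribution.

## A Proofs

### A.1 A Test for Safety

We use two inequalities of Bernstein [16, Chapter 4]. For a polynomial $S$ of degree at most $q$,
$$|S'(u)|\le\frac{q\|S\|}{\sqrt{1-u^2}}\quad(-1<u<1),\qquad |S(v)|\le\|S\|\max_\pm\big|v\pm\sqrt{v^2-1}\big|^q\quad(v\in\mathbb C).$$
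Let $I=[-\frac12,\frac12]$. The function $\max_\pm|v\pm\sqrt{v^2-1}|$ equals one on $I$, is Lipschitz near $I$, and is at most $2|v|+1$ everywhere. Hence
$$|S(v)|\le\|S\|\,\big(1+C\operatorname{dist}(v,I)\big)^q.\tag{A.1}$$

**Proof of Lemma 4.3.** For an entire function $g$ of exponential type on $\mathbb C^2$, define
$$\hat g(A,B)=\big((1+\partial_a)^A(1+\partial_b)^Bg\big)(0,0).$$
Let $Z_1,Z_2$ be independent standard complex Gaussians, and put $\tilde a=a+\sqrt aZ_1$ and $\tilde b=b+\sqrt bZ_2$. We use the following form of the classical Poisson–Charlier variance identity:
$$\mathbb E\hat g=g(a,b),\qquad \operatorname{Var}\hat g=\mathbb E\,|g(\tilde a,\tilde b)-g(a,b)|^2.\tag{A.2}$$

To verify it, take $g_j=e^{\alpha_ja+\beta_jb}$, so that $\hat g_j=(1+\alpha_j)^A(1+\beta_j)^B$. Both $\hat g_j$ and $g_j(\tilde a,\tilde b)$ have mean $g_j(a,b)$. Both $\mathbb E\,\hat g_1\overline{\hat g_2}$ and $\mathbb E\,g_1(\tilde a,\tilde b)\overline{g_2(\tilde a,\tilde b)}$ equal
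$$\exp\{a(\alpha_1+\bar\alpha_2+\alpha_1\bar\alpha_2)+b(\beta_1+\bar\beta_2+\beta_1\bar\beta_2)\}.$$
A general $g$ is an integral of exponentials over two large circles:
$$g(a,b)=\frac1{(2\pi i)^2}\oint\!\oint e^{\alpha a+\beta b}\sum_{j,k\ge0}\frac{\partial_a^j\partial_b^kg(0,0)}{\alpha^{j+1}\beta^{k+1}}\,d\alpha\,d\beta .$$
So (A.2) follows by Fubini's theorem.

Tildes now denote quantities evaluated at $(\tilde a,\tilde b)$. Put $\rho^2=|Z_1|^2+|Z_2|^2$ and $\zeta=\rho/\sqrt\ell$. By Cauchy–Schwarz, $|\tilde d-d|$ and $|\tilde\lambda-\lambda|$ are at most $\sqrt\lambda\,\rho$. Let $s=\sqrt{\lambda/\ell}$ and $\tilde s=\sqrt{\tilde\lambda/\ell}$, with $\operatorname{Re}\tilde s\ge0$. Since $|\tilde s+s|\ge s$, we have $|\tilde s-s|\le\zeta$.

Write $\varphi_\ell(\lambda)=\psi(s)/\ell$, where $\psi(v)=(1-\operatorname{sinc}v)/(4v^2)$. For all complex $v$,
$$|\psi(v)|\le\frac{Ce^{|\operatorname{Im}v|}}{(1+|v|)^2},\qquad|\psi'(v)|\le\frac{Ce^{|\operatorname{Im}v|}}{(1+|v|)^3}.$$
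On the segment from $s$ to $\tilde s$, we have $|\operatorname{Im}v|\le\zeta$ and $1+s\le e^\zeta(1+|v|)$. Therefore
$$|\tilde u-u|\le s\zeta|\psi(\tilde s)|+s^2|\psi(\tilde s)-\psi(s)|\le\frac{C\zeta e^{4\zeta}}{1+s}\le\frac{C\rho e^{4\zeta}}{\sqrt{\lambda+\ell}}.$$

By (A.1), $|P'|\le\|P'\|e^{Cq\zeta}$ on the convex set of points within distance $C\zeta e^{4\zeta}$ of $I$. This set contains $0$, $u$ and $\tilde u$. It follows that
$$|P(\tilde u)-P(u)|\le C\|P'\|\rho e^{Cq\zeta}/\sqrt{\lambda+\ell}.$$

If $P(0)=0$, write $P(v)=vQ(v)$. Then $P^{[\ell]}=d\,Q(u)$ and $|Q(\tilde u)|\le\|P'\|e^{Cq\zeta}$. Moreover,
$$\tilde dQ(\tilde u)-dQ(u)=(\tilde d-d)Q(\tilde u)+\frac{P(\tilde u)-P(u)-(\tilde u-u)Q(\tilde u)}{\varphi_\ell(\lambda)}.$$
By (4.2), this has modulus at most $C\|P'\|\rho e^{Cq\zeta}\sqrt{\lambda+\ell}$.

Both $P(u)$ and $dQ(u)$ are entire functions of exponential type in $(a,b)$, real on $\mathbb R^2$, so (A.2) applies. Finally, $Cq\zeta\le\rho^2/2+C^2q^2/(2\ell)$ and $\mathbb E\rho^2e^{\rho^2/2}<\infty$. This gives both variance bounds. ∎

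**Proof of Lemma 4.4.** For odd $k$, let $s_k(v)=\mathsf T_k(v)/(kv)$, where $\mathsf T_k$ is the Chebyshev polynomial. Then $s_k$ is an even polynomial with $|s_k(\sin\theta)|=|\sin k\theta|/|k\sin\theta|$. Hence $|s_k(0)|=1$, and on $[-1,1]$,
$$|s_k(v)|\le\min\Big\{1,\frac1{k|v|}\Big\},\qquad |s_k(v)|\ge\frac12\quad\text{if }|v|\le\frac1k.\tag{A.3}$$

*A cutoff.* For $0<h\le1$ and an integer $j\ge0$, choose an odd $k\in[400/h,402/h]$ and set
$$\Psi_{h,j}(u)=\int_u^2s_k(v/2)^{2j+4}dv\Big/\int_{-2}^2s_k(v/2)^{2j+4}dv.$$
This polynomial has degree at most $C(j+1)/h$. It decreases from 1 to 0 on $[-2,2]$, and $\Psi_{h,j}(u)+\Psi_{h,j}(-u)=1$.

By (A.3), the denominator is at least $(4/k)2^{-2j-4}$. For $u>0$, the numerator is at most $(2/k)(2/(ku))^{2j+3}$. Thus
$$\Psi_{h,j}(u)\le\Big(\frac h{100u}\Big)^{2j+3}\qquad(0<u\le2).\tag{A.4}$$
For $j=0$ the denominator is at most $8/k$, so $-\Psi'_{h,0}(u)\ge c/h$ for $|u|\le ch$.

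*Part (a).* Put $H_h(u)=\int_0^u(1-2\Psi_{h,0})$. On $[-1,1]$ it is even, convex and nonnegative, with $\|H_h'\|\le1$. By (A.4), $0\le|u|-H_h(u)\le h$. Take $H=H_\varepsilon$.

*The polynomial $P_0$.* Let $h=\varepsilon r$ and $E(u)=H_h(u)-2H_h(u/2)$. For $u\ge0$ we have $0\le E'(u)\le1$, and $E'(u)\ge cu/h$ when $u\le ch$. Together with the bounds on $H_h$, this gives
$$c\min\{u^2/h,\,h\}\le E(u)\le\min\{|u|,\,2h\}.$$
Set $P_0=H_h+CrE$, with $C$ large. For $|u|\ge\varepsilon$,
$$CrE(u)\ge\min\{|u|,h\}\ge|u|-H_h(u).$$
For $|u|<\varepsilon$, we have $P_0(u)\ge0$. So $P_0(u)\ge|u|-\varepsilon$ throughout. Also $P_0(u)-|u|\le Cr\min\{|u|,2\varepsilon r\}$ and $\|P_0'\|\le Cr$, as required.

*The polynomials $P_\pm$.* Now let $h=\varepsilon r^2/20$ and $\Psi=\Psi_{h,r}$. The function $W(u)=s_r(\sqrt{u/h})$ is a polynomial. It equals $2^{r-1}/r$ times a product of $(r-1)/2$ factors $u/h-\tau_i$, with $0<\tau_i<1$. Consequently,
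$$W(u)^4\le\big(4+4|u|/h\big)^{2r},\qquad W(u)^4\ge1\quad\text{for }u\le0.$$
Define
$$D(u)=4\Psi(u)\Psi(-u-2h)W(u)^4,\qquad\chi(u)=\Psi(u+h)+D(u),\qquad P_+(u)=u-2\int_0^u\chi.$$
The degree of $P_+$ is at most $C(r/h+r)\le C/(\varepsilon r)$. By (A.3) and (A.4), the nonnegative function $D$ satisfies the following on $[-1,1]$:

- $D\ge1$ on $[-2h,0]$, and $D\le4\cdot400^r$ on $[-4h,0]$;
- $D(u)\le2\min\{1,h^2/(r^4u^2)\}$ on $[0,h]$;
- $D(u)\le4\cdot100^{-r}(h/|u|)^3$ for $u\ge h$ and for $u\le-4h$.

In particular, $\|P_+'\|\le R$. Since $\int_h^2\Psi\le100^{-r}h$, we get
$$\int_0^1\chi\le4h/r^2+3\cdot100^{-r}h\le5h/r^2=\varepsilon/4.$$
So $u-\varepsilon\le P_+(u)\le u$ for $u\ge0$.

For $u<0$, we have $P_+(u)-|u|=2\int_u^0(\chi-1)$. The integrand is nonnegative on $[-2h,0]$, and is at least $-\Psi(-v-h)$ at $v\le-2h$. This gives $P_+(u)-|u|\ge-\varepsilon$. Since $\chi-1\le D$, we also have
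$$P_+(u)-|u|\le C\,400^r\min\{|u|,h\}\le R\min\{|u|,\varepsilon\},$$
using $400^rr^2\le e^{7r}$. Put $P_-(u)=P_+(-u)$.

*Part (c).* Let $h=\varepsilon/r$, $w_\pm(u)=\Psi_{h,r}(h\mp u)$ and $w_0=1-w_+-w_-$. Monotonicity and symmetry of the cutoff give $w_0\ge0$. The degrees are at most $Cr^2/\varepsilon$. Bernstein's inequality on $[-2,2]$ gives the same bound for the derivatives.

For $u\ge0$, (A.4) yields $uw_-(u)\le10^{-4r}h$. It also yields $uw_0(u)\le u\Psi_{h,r}(u-h)\le2h$, on treating $u\le2h$ and $u>2h$ separately. Since $e^7<10^4$, the claim follows. ∎

**Proof of Proposition 4.5.** We choose a small constant $c_0$ and then large constants $C_0,C_1$. Put $\varepsilon=c_0\delta$.

Suppose first that $\Gamma'\ge C_0$. Let $r$ be the largest odd integer not exceeding $\sqrt{\Gamma'}/100$. Then
$$\varepsilon r^2\le1,\qquad r^6\le\kappa,\qquad R\le C\min\{N,\delta/\delta_0\}^{0.07}.$$
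Take
$$\ell=\frac{C_1}{\varepsilon^2r^2\log N},\qquad n=N\ell,\qquad\mu_F=\lambda_F+\ell_F.$$
This $n$ has the claimed order. Note that $\sum_{x\in F}(\lambda_x+\ell)\le\mu_F$ and $\sum_F\mu_F\le3n$.

*The mean.* By independence of the two samples,
$$\mathbb ET_F=\sum_\sigma w_\sigma(u_F)\sum_{x\in F}P^{[\ell]}_\sigma(a_x,b_x)-H^{[\ell_F]}(a_F,b_F).$$
Lemma 4.4 and (4.2) give $\mathbb ET_F\ge2\Delta_F-C\varepsilon\mu_F$.

For an upper bound, assume by symmetry that $d_F\ge0$. Then $\sum_{x\in F}d_x^-=\Delta_F$ and $\sum_{x\in F}d_x^+=d_F+\Delta_F$. With the weights evaluated at $u_F$,
$$\mathbb ET_F\le2\Delta_F+C\varepsilon\mu_F+w_+R\Delta_F+w_-R(d_F+\Delta_F)+Cw_0r(d_F+2\Delta_F).$$
Since $d_F\le Cu_F\mu_F$, Lemma 4.4(c) bounds the right side by $CR\Delta_F+C\varepsilon\mu_F$. Summing over fibers,
$$2n\Delta^*-C\varepsilon n\le\mathbb ET\le CRn\Delta^*+C\varepsilon n.$$
Here $R\delta_0\le C\delta(\delta_0/\delta)^{0.93}$ and $\delta_0/\delta\le e^{-\sqrt{C_0}}$. So for suitable $c_0$ and $C_0$,
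$$\mathbb ET\le\tfrac54n\delta\ \text{ if }\Delta^*\le\delta_0,\qquad\mathbb ET\ge\tfrac74n\delta\ \text{ if }\Delta^*\ge\delta.\tag{A.5}$$

*The variance.* At points we use degree at most $C/(\varepsilon r)$ with parameter $\ell$. At fibers we use degree at most $Cr^2/\varepsilon$ with parameter $\ell_F\ge r^6\ell$. For large $C_1$, every exponential factor in Lemma 4.3 is therefore at most $N^{0.1}$. Hence
$$\operatorname{Var}S_{F,\sigma}+\operatorname{Var}\hat H_F\le CR^2N^{0.1}\mu_F,\qquad\operatorname{Var}\hat w_{F,\pm}\le\frac{CN^{0.1}r^4}{\varepsilon^2\mu_F}\le CN^{0.1}\log N.$$
Lemma 4.4(b) also gives $|\mathbb E(S_{F,\pm}-S_{F,0})|\le CR\varepsilon\mu_F$.

For independent $U,V$, one has $\operatorname{Var}(UV)=\mathbb EU^2\operatorname{Var}V+(\mathbb EV)^2\operatorname{Var}U$. Applying this to the products in (4.3) yields
$$\operatorname{Var}T_F\le CR^2N^{0.2}(\log N+r^4)\mu_F\le C\sqrt N\,\mu_F.$$
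The $T_F$ are independent, so
$$\frac{\operatorname{Var}T}{(n\delta)^2}\le\frac{C\sqrt N}{n\delta^2}\le\frac{C\log^3N}{C_1\sqrt N}.$$
For large $C_1$, Chebyshev's inequality and (A.5) bound the error probability by $1/10$.

If $\Gamma'<C_0$, take $r=1$ and replace all three $P_\sigma$ by $H$. The weights cancel in (4.3), and $|\mathbb ET-2n\Delta^*|\le C\varepsilon n$. Since $\delta_0\le\delta/2$, (A.5) holds again, and the variance bound is unchanged.

Finally, by Markov's inequality the two Poisson samples together have size at most $20n$ with probability at least $9/10$. This gives a test with a fixed sample size and error at most $1/5$. ∎

### A.2 Indistinguishable Safe and Unsafe Distributions

**Proof of Lemma 4.6.** Consider the meromorphic functions
$$J(z)=\frac1{(z+1)(z-1)(z-2)\cos(2\sqrt z)},\qquad\Phi(t)=z'(t)\,J(z(t))\,\operatorname{sinc}(t/m)^m.$$
The poles of $J$ are simple. They lie at $-1$, $1$, $2$ and $(\pi/4+j\pi/2)^2$ for $j\ge0$. Enumerate them as $z_j$, with residues $\gamma_j$. The residue at $-1$ is $1/(6\cosh2)>0$. Since $|\gamma_j|\le C|z_j|^{-5/2}$,
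$$\sum_j|\gamma_j|(1+|z_j|)<\infty.\tag{A.6}$$

Let $\nu$ be the signed measure that assigns to each pole of $\Phi$ its residue. Its atoms lie among the real points $t=-m\pm\sqrt{m^2+z_j}$, with masses $\gamma_j\operatorname{sinc}(t/m)^m$. The sinc factor lies in $[0,1]$, because $m$ is even. It is at least $1/2$ at $t_*\in[-1/m,0]$. At atoms with $t<-m$ it is at most $e^{-m/2}$, because there $|t|/m\ge1+\sqrt3/2>\sqrt e$.

Let $G$ be entire with $|G(t)|\le e^{4(\operatorname{Im}t)^2/\omega^2}$. We claim that
$$\Big|\int G\,d\nu\Big|\le Ce^{-\omega^2/32}.\tag{A.7}$$
Put $v=t+m$ and $Y=\omega^2/8\ge8m$, so that $z=v^2-m^2$. Integrate $G\Phi$ around the rectangle $|\operatorname{Re}v|\le k\pi$, $|\operatorname{Im}v|\le Y$, and let the integer $k$ tend to infinity.

On the vertical sides, $\cos(2\sqrt z)=\cos2v+o(1)$ and $|\cos2v|\ge1$. Their contribution therefore tends to zero.

Since $|v-\sqrt z|\,|v+\sqrt z|=m^2$, one square root of $z$ lies within $m$ of $v$. On the horizontal sides this gives $|\cos(2\sqrt z)|\ge\sinh(2Y-2m)$. There we also have $|\operatorname{sinc}(t/m)|^m\le e^Y$ and $|G|\le e^{Y/2}$. Thus
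$$|G\Phi|\le C|v|^{-5}e^{-Y/2+2m}\le C|v|^{-5}e^{-Y/4}.$$
The residue theorem now proves (A.7).

Taking $G=1$ and $\omega\to\infty$ shows that $\nu(\mathbb R)=0$. The positive and negative parts of $\nu$ thus have equal mass, which lies in $[c,C]$. Normalize them to obtain $\nu_1$ and $\nu_0$, respectively. Parts (a), (b) and (d) follow from the description of the atoms and (A.6).

For (c), note that for complex $s$,
$$\sum_{k\ge0}\Big|e^{-s^2}\frac{s^{2k}}{k!}\Big|=e^{|s|^2-\operatorname{Re}s^2}=e^{2(\operatorname{Im}s)^2}.$$
So the probability of any event determined by the counts, viewed as a function of $t$, extends to an entire function to which (A.7) applies. ∎

**Proof of Proposition 4.7.** We begin with the bound $n^*\ge c/\delta^2$. Give two points of one fiber mass $1/2$ each. Let the first have posterior $1$, and the second have posterior either $1/2$ or $1/2-\delta$. Then $\Delta^*$ is $0$ or $\delta$, and the two distributions have Kullback–Leibler divergence $O(\delta^2)$. Pinsker's inequality gives the bound. We may therefore assume that $N$ is large in the first claim and that $M$ is large in the second.

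*Reduction to priors.* Consider two priors on the means $(a_x,b_x)_x$. Let $\Sigma$ be the sum of all the means, and let $p$ be the means divided by $\Sigma$. Suppose that:

- $\Sigma\ge s\ge80$ always;
- with probability at least $0.95$, $f$ is $\delta_0$-safe under the first prior and $\delta$-unsafe under the second;
- the two laws of the Poisson counts are within total variation distance $0.05$.

Then $n^*>s/2$. Indeed, randomly ordering the counted observations gives $\mathrm{Poi}(\Sigma)$ independent samples from $p$. There are at least $s/2$ of them with probability at least $0.95$. A test using at most $s/2$ samples would thus distinguish the priors with errors summing to at most $2(1/3+0.1)<0.95$, which is impossible.

In both constructions below, means that are not specified are zero.

*The first bound.* Let $\xi\ge m$, and put $\ell=\xi^2/\omega^2$ and $\theta=1/(m\xi)$. In each fiber $F$ choose an anchor point with $(a,b)=((|F|-1)\ell,0)$. At each of the other $N'=N-M\ge N/2$ points, draw $t\sim\nu_i$ independently and set
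$$a=\frac{(\xi+t)^2}{\omega^2},\qquad b=\ell,\qquad\text{so that}\qquad\frac d\ell=\frac{t(t+2\xi)}{\xi^2}.$$
Since $d\ge-\ell$, the anchors ensure that $d_F\ge0$. Hence $\Delta^*=\sum_xd_x^-/\Sigma$, and $\Sigma\ge2N'\ell$.

For $t>-m$, the ratio $(t+2\xi)/(t+2m)$ lies in $(0,2\xi/m]$, and at $t_*$ it is at least $\xi/m$. So in this range $d$ has the sign of $z$ and $|d|\le2\theta\ell|z|$, while $d\le-\theta\ell$ at $t_*$. For $t<-m$, the inequality $|t|\le2m+\sqrt{|z|}$ gives $|d|\le Cm^2\theta\ell(1+|z|)$. By Lemma 4.6(b), $\mathbb E\Sigma\le CN'\ell$ under both priors.

Under $\nu_1$, at least $cN'$ of the draws equal $t_*$ with probability at least $0.99$. Markov's inequality for $\Sigma$ then gives $\Delta^*\ge c_1\theta$ with probability at least $0.95$, for an absolute constant $c_1$. Under $\nu_0$, a negative $d$ requires $t<-m$, so
$$\mathbb P(\Delta^*>0)\le CNe^{-m/2},\qquad\mathbb E\Delta^*\le Cm^2e^{-m/2}\theta\le Ce^{-m/4}\theta.\tag{A.8}$$
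If $\xi=m$, then $d=z/\omega^2$, and $\Delta^*=0$ almost surely under $\nu_0$.

Let $m_0$ be the least even integer that is at least $C_2\min\{\log N,\log(\delta/\delta_0)\}$, with $C_2$ large. There are two cases.

1. If $m_0^2\le c_1/\delta$, take $m=m_0$ and $\xi=c_1/(\delta m)\ge m$. Then $c_1\theta=\delta$. When $N\le\delta/\delta_0$, the first bound in (A.8) is at most $0.05$. Otherwise, the second is at most $C\delta(\delta_0/\delta)^{C_2/4}\le0.05\,\delta_0$. Either way, $\Delta^*\le\delta_0$ with probability at least $0.95$ under $\nu_0$.
2. If $m_0^2>c_1/\delta$, let $m=\xi$ be the largest even integer not exceeding $\sqrt{c_1/\delta}$. Then $c_1\theta\ge\delta$, and $\Delta^*=0$ under $\nu_0$.

In both cases $2\le m\le m_0$, and
$$\xi^2\ge c\max\Big\{\frac1\delta,\frac1{\delta^2m_0^2}\Big\}\ge\frac c{\Gamma\delta^2}.$$
Take $\omega^2=C_3\log N$, with $C_3$ large enough that $\omega^2\ge64m_0$ and $CNe^{-\omega^2/32}\le0.05$. Lemma 4.6(c) and subadditivity of total variation over independent points verify the last condition of the reduction. Thus
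$$n^*>N'\ell\ge\frac{cN}{\Gamma\delta^2\log N}.$$

*The second bound.* Take $m=2$ and $\omega^2=C_3\log M$. Call a real number *free* if it is at distance at least $h$ from every atom of $\nu_0$. By Lemma 4.6(a) and (d), there is an absolute constant $h\in(0,1)$ for which $t_*$ is free and every unit interval contains a free number.

Choose $\xi\ge1$ such that $t_*-2\xi$ is free, and put $\ell=\xi^2/\omega^2$. Independently for each fiber, draw $t\sim\nu_i$ and put $\tau=t-t_*$. Give two points of the fiber the means
$$a_\pm=(\xi+\tau\pm h)^2/\omega^2,\qquad b_\pm=\ell.$$
Their differences $d_\pm=a_\pm-b_\pm$ satisfy
$$\omega^4d_+d_-=(\tau^2-h^2)\big((\tau+2\xi)^2-h^2\big).$$
Under $\nu_0$ both factors are nonnegative, so $f$ is safe.

Under $\nu_1$, at least $cM$ fibers have $\tau=0$ with probability at least $0.99$. Each such fiber has $\Delta_F=h(2\xi-h)/\omega^2\ge h\ell/\xi$. Lemma 4.6(b) gives $\mathbb E\tau^2\le C$, so $\mathbb E\Sigma\le CM\ell$. Hence $\Delta^*\ge c_2/\xi$ with probability at least $0.95$, for an absolute constant $c_2$.

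Since $\delta$ is small, we can choose $\xi\in[c_2/(2\delta),c_2/\delta]$ with $t_*-2\xi$ free. We always have $\Sigma\ge2M\ell$, and the total variation distance is at most $CMe^{-\omega^2/32}\le0.05$. The reduction yields
$$n^*>M\ell\ge\frac{cM}{\delta^2\log M}\ge\frac{cM}{\delta^2\log N}.\qquad∎$$

### A.3 Testing a Given Classifier

**Proof of Theorem 4.2.** Swap the two labels at every point where the classifier predicts 0. The classifier becomes the constant 1, and its excess error is $\mathcal E=\sum_xd_x^-/n$.

For the upper bound, choose $\varepsilon,r,\ell,n$ as in the proof of Proposition 4.5, with $\Gamma$ in place of $\Gamma'$. Let $T$ be the sum of the estimators of $P_+^{[\ell]}(a_x,b_x)$, minus $\sum_x(A_x-B_x)$. Since $|d|-d=2d^-$, Lemmas 4.3 and 4.4 give
$$2n\mathcal E-C\varepsilon n\le\mathbb ET\le(2+R)n\mathcal E,\qquad\operatorname{Var}T\le C\sqrt N\,n.$$
If $\Gamma<C_0$, use $r=1$ and $H$ instead of $P_+$, which gives $|\mathbb ET-2n\mathcal E|\le C\varepsilon n$ and the same variance bound. In both cases (A.5) holds with $\mathcal E$ in place of $\Delta^*$, and the proof ends as before.

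For the lower bound, use the first construction of Proposition 4.7 at all $N$ points, with no anchors. Then $\Sigma\ge N\ell$ and $\mathcal E=\sum_xd_x^-/\Sigma$, so every estimate there holds up to absolute constants. For bounded $N$, the two-point example at the start of that proof applies. ∎
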